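\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textit{Step #1}}: #2\par\smallskip}

\title{Uniqueness and Multiplicity of Bang-Bang Nash Equilibrium Points for a One-Dimensional Nonzero-sum Stochastic Differential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

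\begin{document}
\maketitle

\begin{abstract}
We consider the two-player game of Hamad\`ene and Mu, in which a one-dimensional Brownian motion has drift $f+u^1+u^2$, the controls range over intervals, and the payoffs are terminal. Under their assumptions we obtain a feedback Nash equilibrium point which takes only extreme values. Suppose in addition that $f$ is bounded and that the terminal payoffs are continuous and piecewise strictly monotone, with locally doubling variation (nonconstant polynomials, for instance). We prove that the feedback equilibrium is then unique. It is the only equilibrium among all adapted controls if and only if it uses at most two corners of the rectangle of controls. Otherwise the set of equilibrium payoffs has nonempty interior.
\end{abstract}

\section{Introduction}

This paper deals with the following nonzero-sum stochastic differential game. Two players $\pi_1,\pi_2$ choose adapted controls $u^1,u^2$ with values in compact intervals $U_1,U_2$. The state is a weak solution of
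\begin{equation}\label{state}
dX_t=\big(f(t,X_t)+u^1_t+u^2_t\big)\,dt+dB^u_t,\qquad X_0=x_0\in\R,
\end{equation}
and $\pi_i$ receives $J_i(u)=\E^u[g_i(X_T)]$. A pair $u=(u^1,u^2)$ is a Nash equilibrium point (NEP) if
\begin{equation}\label{nash}
J_1(u)\ge J_1(v^1,u^2)\quad\text{and}\quad J_2(u)\ge J_2(u^1,v^2)\quad\text{for all controls }v^1,v^2 .
\end{equation}

Hamad\`ene and Mu \cite{HM} proved that a NEP exists when $f$ has linear growth and $g_1,g_2$ have polynomial growth. It is built from a solution $(Y^i,Z^i)_{i=1,2}$ of a backward stochastic differential equation (BSDE) with discontinuous generator. Player $\pi_i$ uses an endpoint of $U_i$ where $Z^i\ne0$. On $\{Z^i=0\}$ her control is a weak limit whose values are not identified. The number of equilibria is not discussed there.

Existence for such games has been studied by two methods. The BSDE method, developed in \cite{HLP}, was applied to further discontinuous Hamiltonians in \cite{HM2}. Parabolic systems were used by Mannucci \cite{Man} in bounded domains and by Hamad\`ene and Mannucci \cite{HMa} in the whole space; see also Borkar and Ghosh \cite{BG} for relaxed feedbacks. These works allow more general dynamics than \eqref{state}, but they are existence results, and they leave the controls undetermined where a player is indifferent. Feedback equilibria of the noiseless game were studied in \cite{CP}.

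Less is known about the set of all equilibria. Its dynamic programming principle is proved in \cite{FRZ}. Qiao and Zhang \cite{QZ} describe it by BSDEs, and their results on uniqueness of the payoff concern single-valued Hamiltonians, which excludes the present game. Wang \cite{Wang} recently studied the drift $u^1+u^2$ with unbounded controls and quadratic costs. Uniqueness there is generic among path-dependent terminal payoffs and fails for some specially constructed ones. We know of no earlier criterion for uniqueness in the game of \cite{HM}.

\medskip
We strengthen the theorem of \cite{HM} in three ways.

(i) Under the same assumptions, there is a feedback NEP which takes \emph{only} extreme values.

(ii) Let $f$ be bounded, and let $g_1,g_2$ belong to a class $\cG$ of continuous piecewise monotone functions which contains all nonconstant polynomials. Then there is exactly one feedback NEP.

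(iii) Under the assumptions of (ii), the game has a unique NEP \emph{if and only if} the feedback NEP uses at most two corners of $U_1\times U_2$. Otherwise the payoffs of bang-bang NEPs fill a nonempty open subset of $\R^2$. This multiplicity statement also holds for Borel $g_1,g_2$ of polynomial growth which are not a.e.\ constant.

For example, let $f$ be bounded and $g_i(x)=-(x-c_i)^2$. The NEP is unique exactly when $c_1=c_2$. When $c_1\ne c_2$, some path-dependent NEP is strictly better for both players than the unique feedback NEP.

\medskip
Here is the idea behind (iii). Player $\pi_j$ can transfer a small amount $a$ to $\pi_i$ by reversing her control for a while. She is willing to do so only if her own continuation payoff is exposed to some extra noise. The size of this noise is $a^{3/2}$ near a curve on which only $\pi_j$ switches, $a^{3/4}$ near a curve on which both switch, and $a^{1/2}$ elsewhere. The noise must then be settled by $\pi_i$, and so on. The amounts shrink when the product of the two players' best exponents exceeds one, and this happens when three corners are used. We show that infinitely many such settlements can be completed, exactly, before time $T$.

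The use of continuation payoffs as state variables comes from \cite{APS,San}. Cooperation before a deadline, supported by ever smaller incentives, appears in the revision games of Kamada and Kandori \cite{KK}. Unique continuation is a classical route to bang-bang properties; see \cite{WYY} for a game governed by the heat equation.

\medskip
Subsections \ref{s:problem} and \ref{s:bang} fix the setting and characterize the NEPs. The theorems are stated in Subsection \ref{s:main} and proved in Subsection \ref{s:proofs}. Section \ref{s:gen} contains some extensions.

\section{Bang-bang equilibria: existence, uniqueness and multiplicity}

\subsection{Statement of the problem}\label{s:problem}

Let $B$ be a real Brownian motion on $(\Omega,\cF,\bP)$ with completed natural filtration $(\cF_t)_{t\le T}$, and let $X=x_0+B$. Let $U_i=[u_i^-,u_i^+]$ with $u_i^-<u_i^+$; in \cite{HM}, $U_1=[0,1]$ and $U_2=[-1,1]$. The set $\cM$ of admissible controls consists of the progressively measurable processes with values in $U_1\times U_2$. Controls which agree $dt\otimes d\bP$-a.e.\ are identified.

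The assumption of \cite{HM} is in force throughout:

\smallskip\noindent\textbf{(A1)} $f,g_1,g_2$ are Borel, $|f(t,x)|\le C(1+|x|)$, and $g_1,g_2$ have polynomial growth.
\smallskip

For $u\in\cM$, Girsanov's theorem gives a probability $\bP^u\sim\bP$ under which \eqref{state} holds with a Brownian motion $B^u$. NEPs are defined by \eqref{nash}, and we write $J=(J_1,J_2)$. Since the controls are bounded, $d\bP^v/d\bP^u$ has moments of every order under $\bP^u$, uniformly in $u,v\in\cM$.

Let $\cG$ be the class of continuous functions $g$ of polynomial growth which are strictly monotone on each of finitely many intervals covering $\R$, and whose variation measure $\mu=|dg|$ satisfies
\begin{equation}\label{doubling}
\mu([x-2r,x+2r])\le C\mu([x-r,x+r]),\qquad x\in\R,\ 0<r\le1.
\end{equation}
The local extrema of $g$ are called its \emph{turning points}. The class $\cG$ contains the nonconstant polynomials, $\pm|x-c|^\alpha$ for $\alpha>0$, $\tanh$, and the continuous functions with finitely many affine pieces of nonzero slope. Some results need the following assumptions.

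\smallskip\noindent\textbf{(A2)} $f$ is bounded, and neither $g_1$ nor $g_2$ is a.e.\ constant.

\smallskip\noindent\textbf{(A3)} $g_1,g_2\in\cG$.

\subsection{Bang-bang controls}\label{s:bang}

A control is \emph{bang-bang} if its values are a.e.\ corners of $U_1\times U_2$. It \emph{uses} a corner if it takes that value on a set of positive $dt\otimes d\bP$-measure. We put
\[
\cE=\{J(u):\ u\text{ is a bang-bang NEP}\}\subset\R^2 .
\]
Let $\bar u_i(z)=u_i^+$ for $z\ge0$ and $\bar u_i(z)=u_i^-$ for $z<0$. The set $\cU_i(z)$ of maximizers of $v\mapsto zv$ on $U_i$ is $\{\bar u_i(z)\}$ if $z\ne0$, and is $U_i$ if $z=0$.

A control is \emph{Markov} if it equals $\hat u(t,X_t)$ for a Borel feedback $\hat u$, which is then determined Lebesgue-a.e. We associate with it
\[
b=f+\hat u^1+\hat u^2,\qquad V_i(t,x)=\E^b_{t,x}[g_i(X_T)],\qquad p_i=\partial_xV_i,
\]
where $\E^b_{t,x}$ refers to Brownian motion with drift $b$ started from $(t,x)$.

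For every $u\in\cM$, it is shown in \cite[Subsection 2.3]{HM} that
\begin{equation}\label{rep}
Y^i_t:=\E^u[g_i(X_T)\,|\,\cF_t]=J_i(u)+\int_0^tZ^i_s\,dB^u_s,
\end{equation}
where $\int_0^T|Z^i_s|^2ds$ has all moments under $\bP^u$. The next criterion is standard; compare \cite{HM,QZ}.

\begin{proposition}\label{p:char}
A control $u$ is a NEP if and only if $u^i\in\cU_i(Z^i)$ a.e.\ for $i=1,2$. A Markov control is a NEP if and only if
\begin{equation}\label{markov}
\hat u^i(t,x)\in\cU_i(p_i(t,x))\quad\text{for a.e. }(t,x),\ i=1,2.
\end{equation}
In that case it is a NEP for every initial time and position.
\end{proposition}

\subsection{Main results}\label{s:main}

The first theorem removes the undetermined values from the equilibrium of \cite{HM}.

\begin{theorem}\label{t:exist}
Under (A1) there is a bang-bang Markov NEP. If (A2) also holds, then every Markov NEP is bang-bang, and the zeros of $p_i(t,\cdot)$ are isolated for all $t<T$ and $i=1,2$.
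\end{theorem}

\begin{theorem}\label{t:unique}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] There is exactly one Markov NEP. For each $t<T$, its feedback has finitely many switching points.
\item[(ii)] If it uses at most two corners, it is the only NEP in $\cM$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:many}
Assume (A1) and (A2), and let $\hat u$ be a Markov NEP.
\begin{itemize}
\item[(i)] If $\hat u$ uses at least three corners, then $\cE$ has nonempty interior.
\item[(ii)] Suppose that, for some $t<T$, there is a compact interval on which $p_1(t,\cdot)$ and $p_2(t,\cdot)$ each take both signs and have no common zero. Then $J(\hat u)$ is an interior point of $\cE$.
\end{itemize}
\end{theorem}

Together they give our main result.

\begin{theorem}\label{t:main}
Assume (A1)--(A3). The game has a unique NEP if and only if its Markov NEP $\hat u$ uses at most two corners. Otherwise $\cE$ has nonempty interior. In particular:
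\begin{itemize}
\item[(a)] if $g_1$ or $g_2$ is monotone, the NEP is unique;
\item[(b)] if neither is monotone and their sets of turning points differ, $\cE$ has nonempty interior;
\item[(c)] if neither is monotone and these sets are disjoint, $J(\hat u)$ is an interior point of $\cE$. Some bang-bang NEP is then strictly better than $\hat u$ for both players.
\end{itemize}
\end{theorem}

\subsection{Proofs}\label{s:proofs}

\subsubsection{Pre-results}

Put $L_b=\partial_t+\frac12\partial_x^2+b\,\partial_x$. Solutions are understood in $W^{1,2}_{q,\mathrm{loc}}$ for all finite $q$. Drifts are extended by zero to negative times. For a compact rectangle $R=[t_0,t_1]\times I$, let $\partial^*R$ be the union of its final side $\{t_1\}\times I$ and its two lateral sides, and let $\|F\|=\sup_R(|F|+|\partial_xF|)$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes a two-sided bound with such constants. We use four facts from the linear theory.

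\smallskip\noindent\textbf{(L1)} (\cite[Ch.~IV]{LSU}, \cite[Ch.~2]{Kry}.) Bounds on $b$, $V$ and $L_bV$ give interior $W^{1,2}_q$ bounds on $V$, hence parabolic H\"older bounds on $\partial_xV$ of every exponent less than one. They hold up to the parts of $\partial^*R$ where $V$ vanishes. It\^o's formula applies to such functions. If $b$ has linear growth and $g$ has polynomial growth, then $\E^b_{t,x}[g(X_T)]$ solves $L_bV=0$ for $t<T$, with a polynomial bound depending only on the growth constants.

\smallskip\noindent\textbf{(L2)} (\cite{Aro,MPZ}.) Let $b$ be bounded. The transition density $\Gamma(t,x;t',y)$ satisfies
\[
\Gamma+\sqrt{t'-t}\,|\partial_x\Gamma|\le C(t'-t)^{-1/2}e^{-c(x-y)^2/(t'-t)} .
\]
The density of the process killed on leaving a bounded interval $I$ is at least $e^{-C/\ell^2}$ if $t'-t\ge\ell$ and $x,y\in I$ are at distance at least $\ell\in(0,1]$ from $\partial I$. (Chain the local lower bound along $O(\ell^{-2})$ cylinders.) If $V(t,x)=\E^b_{t,x}[g(X_{t_0})]$ with $g$ continuous, piecewise monotone and of polynomial growth, then
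\begin{equation}\label{dual}
\partial_xV(t,x)=\int\Gamma^*(t,x;t_0,y)\,dg(y),
\end{equation}
where $\Gamma^*=\partial_x\bP^b_{t,x}(X_{t_0}>y)$ has Gaussian upper and lower bounds. Indeed, for smooth $b$ it is the fundamental solution of $\partial_tp+\frac12\partial_x^2p+\partial_x(bp)=0$, so Aronson's bounds apply, and they pass to the limit by (L1).

\smallskip\noindent\textbf{(L3)} If $b,h$ are bounded, $L_bF=h$ in $R$ and $F=0$ on $\partial^*R$, then $\|F\|\le C\sup_t\|h(t,\cdot)\|_{L^{10/9}}$. This follows from Duhamel's formula and Gronwall's lemma, because the gradient of the Dirichlet heat kernel at time $s$ has $L^{10}$ norm $O(s^{-19/20})$ and $L^1$ norm $O(s^{-1/2})$.

\smallskip\noindent\textbf{(L4)} If $L_bW=0$ in an open rectangle, $b$ is locally bounded, and $W$ vanishes to infinite order at $(t_0,y_0)$, then $W(t_0,\cdot)\equiv0$ (Escauriaza and Fern\'andez \cite{EF}). If $b$ is bounded and $W$ is a solution of polynomial growth on $[t_0,T)\times\R$ with $W(t_0,\cdot)\equiv0$, then $W\equiv0$. The latter is the backward uniqueness theorem of \cite{LM}, applied to $(1+x^2)^{-n}W$ for large $n$.

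\medskip
The next lemma adapts known descriptions of nodal sets \cite{Ang,Chen} to critical points. The expansion used in its proof is of the type found in \cite{Han}.

\begin{lemma}\label{l:zeros}
Let $L_bV=0$ in an open rectangle, with $b$ locally bounded, and let $z=(t_0,y_0)$ be a zero of $p=\partial_xV$.
\begin{itemize}
\item[(a)] There is a number $\lambda(z)$ such that, near $z$,
\begin{equation}\label{slope}
|p(t,x)-\lambda(z)(x-y_0)|\le C\big(|x-y_0|+|t-t_0|^{1/2}\big)^{3/2}.
\end{equation}
This estimate is locally uniform in $z$ and depends only on local bounds for $b$ and $V$. Call $z$ \emph{simple} if $\lambda(z)\ne0$ and \emph{multiple} otherwise. Near a simple zero, $p(t,x)/(x-\gamma(t))$ lies between $\lambda(z)/2$ and $2\lambda(z)$ for a continuous function $\gamma$.
\item[(b)] If $V(t_0,\cdot)$ is not constant, then $p(t_0,x)\sim c_*(x-y_0)^m$ as $x\to y_0$, with $c_*\ne0$ and an integer $m\ge1$. Moreover, all other zeros of $p$ close to $z$ are simple.
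\end{itemize}
\end{lemma}

\begin{proof}
Take $z=0$, $W=V-V(0)$ and $Q_r=(-r^2,r^2)\times(-r,r)$. Suppose that $L_0W=O(r^{\kappa-2})$ in $Q_r$ for a non-integer $\kappa>2$. Then there is a polynomial $P$ of parabolic degree less than $\kappa$ such that
\begin{equation}\label{campanato}
L_0P=0,\qquad |W-P|+r|\partial_x(W-P)|=O(r^\kappa)\quad\text{in }Q_r .
\end{equation}
To see this, let $W_j$ solve $L_0W_j=0$ in $Q_{2^{-j}}$ with the boundary values of $W$. Then $W-W_j=O(2^{-j\kappa})$. So the derivatives of $W_{j+1}-W_j$ of parabolic order $n$ are $O(2^{-j(\kappa-n)})$ in $Q_{2^{-j-2}}$. The Taylor polynomials of $W_j$ of degree less than $\kappa$ therefore converge to some $P$. Summing the Taylor remainders for $2^{-j}\ge4r$, and the polynomial increments for the remaining $j$, gives the bound on $W-P$. The gradient bound follows from (L1). All constants depend only on the assumed bounds.

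(a) By (L1), $L_0W=-bp=O(r^{1/2})$, and \eqref{campanato} with $\kappa=5/2$ gives \eqref{slope}. The uniformity of \eqref{slope} has the following consequence. If solutions $V_n$ with uniformly bounded drifts converge locally uniformly to a solution $V$, and $z_n\to z$ are zeros of $\partial_xV_n$, then
\begin{equation}\label{stable}
\lambda_n(z_n)\to\lambda(z).
\end{equation}
In particular $\lambda$ is continuous on the zero set. If $\lambda(z)\ne0$, then $p(t,\cdot)$ changes sign near $0$ for all small $t$. Applying \eqref{slope} at such a zero $\gamma(t)$ gives the bounds on the quotient. So $\gamma(t)$ is locally unique, and hence continuous.

(b) Let $\kappa_0$ be the supremum of the $\kappa$ for which $W=O(r^\kappa)$ in $Q_r$. By the proof of (a) and by (L4), $2\le\kappa_0<\infty$. Choose a non-integer $\kappa\in(\kappa_0,\kappa_0+1)$. Then $W=O(r^{\kappa-1})$, so $bp=O(r^{\kappa-2})$, and \eqref{campanato} holds with $P\ne0$. The lowest homogeneous part of $P$ has degree $m+1\ge2$. Its $x$-derivative is $c_*H_m$ with $c_*\ne0$, where the Hermite polynomials satisfy
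\[
H_0=1,\quad H_1=x,\quad H_{n+1}=xH_n-ntH_{n-1},\quad \partial_xH_n=nH_{n-1}.
\]
As $H_m(0,x)=x^m$, the first claim follows. The recurrence shows that $H_m$ has no multiple zero outside the origin. Suppose that multiple zeros $z_n\ne0$ of $p$ tend to $0$. Rescaling $W$ parabolically so that $z_n\in\partial Q_1$, and using \eqref{stable}, we find a multiple zero of $H_m$ on $\partial Q_1$, a contradiction.
\end{proof}

Now let $b$ be bounded, $g\in\cG$, $\mu=|dg|$, $V(t,x)=\E^b_{t,x}[g(X_{t_0})]$ and $p=\partial_xV$. For $t=t_0-s$ with $0<s\le1$, put
\[
w(t,x)=\frac{\mu([x-\sqrt s,x+\sqrt s])}{\sqrt s},\qquad
\rho(t,x)=1\wedge\frac{\operatorname{dist}(x,\{p(t,\cdot)=0\})}{\sqrt s},
\]
with $\rho(t,\cdot)=1$ if there is no zero. Chaining \eqref{doubling} gives, for $t'=t_0-s'$,
\begin{equation}\label{weight}
\begin{aligned}
w(t',y)&\le C\sqrt{s/s'}\;e^{C|x-y|/\sqrt s}\,w(t,x)&&\text{if }0<s'\le s,\\
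w(t',y)&\ge c\,e^{-C|x-y|/\sqrt s}\,w(t,x)&&\text{if }s/2\le s'\le s.
\end{aligned}
\end{equation}

\begin{lemma}\label{l:profile}
(a) For every $t<t_0$, $V(t,\cdot)\in\cG$ and $p(t,\cdot)$ has finitely many zeros.

(b) For small $s$, $p(t,\cdot)$ has exactly one zero within $C\sqrt s$ of each turning point of $g$, and no other zero. It changes sign at each zero, and
\begin{equation}\label{profile}
c\,w\rho\le|p|\le C\,w\rho .
\end{equation}
If $x$ is not a turning point, then $p(t,x)$ has the sign of $dg$ near $x$ for all small $s$.
\end{lemma}

\begin{proof}
(a) By \eqref{weight}, $\mu([x-1,x+1])\ge ce^{-C|x|}$. Let $|x|$ be large. In \eqref{dual}, the half-line of monotonicity containing $x$ contributes a term of size $\asymp\mu([x-1,x+1])$, and the rest is $O(e^{-cx^2})$. Hence $|p(t,x)|\asymp\mu([x-1,x+1])$ for large $|x|$. By Lemma \ref{l:zeros}(b), $p(t,\cdot)$ has finitely many zeros, each of finite order. So $|p(t,x)|\,dx$ satisfies \eqref{doubling}.

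(b) Take any $s_n=r_n^2\to0$ and $x_n\in\R$, and put
\[
V_n(t,y)=\frac{V(t_0+s_nt,\,x_n+r_ny)-g(x_n)}{\mu([x_n-r_n,x_n+r_n])},\qquad t\le0 .
\]
Then $\partial_yV_n(-1,0)=(p/w)(t_0-s_n,x_n)$. By \eqref{doubling}, the variation of $V_n(0,\cdot)$ on $[-y,y]$ is at most $Ce^{Cy}$, and its variation on each fixed interval is bounded below. Along a subsequence, $V_n(0,\cdot)$ converges pointwise to a function $g_\infty$. If a rescaled turning point converges to some $y_0$, then $g_\infty$ is strictly monotone in opposite directions on the two sides of $y_0$. If all the rescaled turning points go to infinity, then $g_\infty$ is strictly monotone.

The rescaled drifts tend to zero uniformly. By Girsanov's formula and (L1), $V_n$ and $\partial_yV_n$ converge, locally uniformly in $\{t<0\}$, to the heat extension $V_\infty$ of $g_\infty$ and to its derivative. Put $P=\partial_yV_\infty(-1,\cdot)$. In the monotone case $P$ has no zero and has the sign of $dg_\infty$. In the other case
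\[
\sqrt{2\pi}\,e^{(y-y_0)^2/2}P(y)=\int e^{(y-y_0)(z-y_0)}e^{-(z-y_0)^2/2}\,dg_\infty(z).
\]
The right side has a nowhere vanishing derivative, since $(z-y_0)\,dg_\infty(z)$ has one sign, and it has opposite infinite limits at $\pm\infty$. So $P$ has exactly one zero, which is simple.

By \eqref{slope} and \eqref{stable}, $\partial_yV_n(-1,\cdot)$ then has exactly one zero $y_n$ near that of $P$, and it is comparable there to a fixed nonzero multiple of $y-y_n$, uniformly in $n$. On compact sets where $P\ne0$ it is bounded and bounded away from zero. Thus no assertion of (b) can fail along $(s_n,x_n)$. Since this sequence was arbitrary, (b) follows.
\end{proof}

\subsubsection{Proof of Proposition \ref{p:char}}

Let $Z^i$ correspond to $u$ in \eqref{rep}. Taking expectations under $\bP^v$ gives
\begin{equation}\label{diff}
J_i(v)-J_i(u)=\E^v\int_0^TZ^i_t\,(v^1_t+v^2_t-u^1_t-u^2_t)\,dt .
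\end{equation}
This proves sufficiency. The deviation $v^i=\bar u_i(Z^i)$ proves necessity. For a Markov control, It\^o's formula gives $Z^i_t=p_i(t,X_t)$. Since $X_t$ has a positive density for $t>0$, the criterion becomes \eqref{markov}, which does not involve the starting point.\qed

\subsubsection{Proof of Theorem \ref{t:exist}}

We allow any number $N$ of players, with drift $f+u^1+\dots+u^N$. Proposition \ref{p:char} is unchanged.

\step{1}{A Markov NEP.}
This step follows the fixed point method of \cite{BG}. The feedbacks form a convex, compact and metrizable subset of $L^\infty$ with the weak$^*$ topology. Let $\hat u_n\to\hat u$, with corresponding $b_n,V^n_i,p^n_i$. By (L1), along a subsequence $V_i^n$ and $p_i^n$ converge locally uniformly in $\{t<T\}$. As in \eqref{diff},
\[
V^n_i(t,x)-V_i(t,x)=\E^b_{t,x}\int_t^T\big((b_n-b)p^n_i\big)(s,X_s)\,ds .
\]
The Burkholder--Davis--Gundy inequality and a change of measure show that $\E^b_{t,x}\int_t^T|p_i^n|^2ds$ is bounded in $n$. So $p_i^n$ converges in $L^1$ of the occupation measure, which is absolutely continuous, and the right side tends to zero. Hence $p_i^n\to p_i$ locally uniformly.

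It follows that the correspondence $\hat u\mapsto\{v:\ v^i\in\cU_i(p_i)\text{ a.e. for all }i\}$ has closed graph. Its values are nonempty and convex. The Kakutani--Fan--Glicksberg theorem gives a feedback satisfying \eqref{markov}.

\step{2}{Extreme values.}
We use induction on $N$, the case $N=0$ being empty. Let $t_1$ be the supremum of the times $t<T$ at which some $V_i(t,\cdot)$ is constant, with $t_1=0$ if there is none. By Lemma \ref{l:zeros}(b), the zeros of each $p_i(t,\cdot)$ are isolated for $t>t_1$. So $\hat u$ is bang-bang after $t_1$.

Suppose that $t_1>0$. Then some $V_i(t_1,\cdot)$ is a.e.\ constant. This follows from continuity if $t_1<T$, and from $V_i(t,X_t)\to g_i(X_T)$ if $t_1=T$. Before $t_1$, let $\pi_i$ play $u_i^+$. Let the others play a bang-bang Markov NEP of the $(N-1)$-player game with drift term $f+u_i^+$, horizon $t_1$ and payoffs $V_j(t_1,\cdot)$. The value of $\pi_i$ is still constant before $t_1$, so the new feedback satisfies \eqref{markov}.

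Under (A2), backward uniqueness shows that no $V_i(t,\cdot)$ is constant, whatever the feedback. The last assertion then follows from Lemma \ref{l:zeros}(b).\qed

\medskip
From now on (A2) holds, and for a Markov NEP we take $\hat u^i=\bar u_i(p_i)$ everywhere.

\subsubsection{Proof of Theorem \ref{t:unique}}

Fix a Markov NEP $\hat u$. By Lemma \ref{l:profile}(a), it has finitely many switching points at each time, and $V_i(t,\cdot)\in\cG$ for all $t\le T$. Let $u$ be another NEP, and let $t_0$ be the smallest time such that $u=\hat u$ a.e.\ after $t_0$. Suppose that $t_0>0$. In each of the two situations of the theorem we show that $u=\hat u$ on $[t_0-s_1,t_0]$ for some $s_1>0$, which is a contradiction.

Write $t=t_0-s$ and $t'=t_0-s'$, with $0<s'\le s\le s_1$. Let $w_i,\rho_i$ be the functions of Lemma \ref{l:profile} for the terminal datum $V_i(t_0,\cdot)$, and put $\beta=\sum_j(u^j-\hat u^j)$. Constants do not depend on the small number $s_1$.

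\step{1}{The control $u$ is Markov.}
Let $V_i'$ be its value functions and $\zeta_i=\partial_x(V_i'-V_i)$. The difference $V_i'-V_i$ is the expectation of $\int_t^{t_0}p_i\beta\,dt'$ under the drift $b+\beta$. By (L2),
\begin{equation}\label{grad}
|\zeta_i(t,x)|\le C\int_0^s\!\!\int_\R\frac{e^{-c(x-y)^2/(s-s')}}{s-s'}\,|p_i\beta|(t',y)\,dy\,ds' .
\end{equation}
Where $u^i\ne\hat u^i$ we have $|p_i|\le|\zeta_i|$. Let $\Delta$ be the supremum of $\rho_i$ over these points, for $s\le s_1$ and all $i$, with $\sup\emptyset=0$. By \eqref{weight}, \eqref{profile} and \eqref{grad}, $|\zeta_i|\le C\sqrt s\,w_i$. Hence $\Delta\le C\sqrt{s_1}<1$, and the set $\{\beta(t',\cdot)\ne0\}$ has length at most $C\Delta\sqrt{s'}$.

Next,
\[
|p_i(t',y)|\le|p_i(t,x)|+Cw_i(t,x)\sqrt{\frac s{s'}}\left(\frac{|x-y|+\sqrt{s-s'}}{\sqrt s}\right)^{1/2}e^{C|x-y|/\sqrt s}.
\]
For $s'\ge s/2$ and $|x-y|\le\sqrt s$, this is the H\"older estimate (L1) at scale $\sqrt s$, where the oscillation of $V_i$ is at most $C\sqrt s\,w_i(t,x)$. In the other cases it follows from \eqref{weight} and \eqref{profile}. Insert it in \eqref{grad}, integrating the first term over all $y$ and the second over $\{\beta\ne0\}$. At $(t,x)$ we get
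\[
|\zeta_i|\le C\sqrt s\,|p_i|+Cw_i\Delta\,s^{1/4}\int_0^s(s-s')^{-3/4}ds'\le C\sqrt s\,(|p_i|+w_i\Delta).
\]
Where $|p_i|\le|\zeta_i|$, this and \eqref{profile} give $\rho_i\le C\sqrt{s_1}\,\Delta$. So $\Delta=0$ for small $s_1$, and $u=\hat u$ a.e. This proves (i).

\step{2}{An estimate for an arbitrary NEP $u$.}
With $Y,Z$ from \eqref{rep}, put $D^i=Y^i-V_i$ and $\zeta^i=Z^i-p_i$, where functions are evaluated at $(t,X_t)$. Then
\[
dD^i=\zeta^i\,dB^u-p_i\beta\,dt,\qquad D^i_{t_0}=0 .
\]
Let $\chi_j$ be the indicator of $\{u^j\ne\hat u^j\}$. By Proposition \ref{p:char}, $\chi_j|p_j|\le|\zeta^j|$. Write $\E_t=\E^u[\,\cdot\,|\cF_t]$. For a nonnegative process $\phi$ set
\[
[\phi]=\sup_{0<s\le s_1}\ \frac1s\Big\|\E_t\int_t^{t+s/2}\phi_{t'}\,dt'\Big\|_{L^\infty},\qquad
\mathsf A_i=[\rho_i(\chi_1+\chi_2)],\qquad \mathsf B_j=[\rho_j^2\chi_j]\le1 .
\]

For $\eta<1$, the time slices of $\{\rho_j\le\eta\}$ in $[t,t+s/2]$ have length at most $C\eta\sqrt s$. Under $\bP$, the time spent in this set therefore has conditional second moment at most $C(\eta s)^2$, by the Markov property. Girsanov's formula and the Cauchy--Schwarz inequality give $[1_{\{\rho_j\le\eta\}}]\le C\eta$, and this is trivial for $\eta\ge1$. Splitting according to whether $\rho_j\le\eta$, we obtain
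\begin{equation}\label{interp}
[\chi_j]\le\inf_{\eta>0}\Big(C\eta+\frac{\mathsf B_j}{\eta^2}\Big)\le C\mathsf B_j^{1/3},\qquad
[\rho_j\chi_j]\le\inf_{\eta>0}\Big(C\eta^2+\frac{\mathsf B_j}{\eta}\Big)\le C\mathsf B_j^{2/3}.
\end{equation}

For each fixed $C'$, H\"older's inequality gives
\begin{equation}\label{holder}
\E_t\int_t^{t+s/2}e^{C'|X_{t'}-X_t|/\sqrt s}\rho_i(\chi_1+\chi_2)\,dt'\le Cs\,\mathsf A_i^{9/10}.
\end{equation}
Split $D^i_t=\E_t\int_t^{t_0}p_i\beta\,dt'$ at the times $t_0-2^{-n}s$. By \eqref{weight}, \eqref{profile} and \eqref{holder}, the $n$th piece is at most $C2^{-n/2}s\,\mathsf A_i^{9/10}w_i(t,X_t)$ in absolute value. Thus
\begin{equation}\label{Dbound}
|D^i_t|\le Cs\,\mathsf A_i^{9/10}\,w_i(t,X_t).
\end{equation}

On $[t,t+s/2]$ let $\Psi_{t'}=w_i(t,X_t)^{-2}\cosh\big(C'(X_{t'}-X_t)/\sqrt s\big)$. For $C'$ large, \eqref{weight} gives $\Psi\ge c\,w_i^{-2}$. The drift of $\Psi$ is $O(\Psi/s)$ and its volatility is $O(\Psi/\sqrt s)$. Apply It\^o's formula to $\Psi|D^i|^2$, localize, and absorb the cross term by Young's inequality. With \eqref{holder} and \eqref{Dbound} this gives
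\begin{align*}
\E_t\int_t^{t+s/2}\Psi|\zeta^i|^2dt'
&\le C\,\E_t\Big[(\Psi|D^i|^2)_{t+s/2}+\int_t^{t+s/2}\Psi\Big(|D^ip_i\beta|+\frac{|D^i|^2}s\Big)dt'\Big]\\
&\le Cs^2\mathsf A_i^{9/5}.
\end{align*}
Since $\rho_i^2\chi_i\le C\Psi|\zeta^i|^2$, we conclude that
\begin{equation}\label{loop}
\mathsf B_i\le Cs_1\mathsf A_i^{9/5},\qquad i=1,2 .
\end{equation}

\step{3}{The case of at most two corners.}
The corners used lie on a diagonal or on a side of $U_1\times U_2$.

In the first case $p_1p_2$ does not change sign. By Lemma \ref{l:profile}(b), $p_1$ and $p_2$ have the same zeros for small $s$, so $\rho_1=\rho_2$. For $\mathsf M=\max(\mathsf B_1,\mathsf B_2)\le1$, \eqref{interp} and \eqref{loop} give $\mathsf M\le Cs_1\mathsf M^{6/5}$.

In the second case one of the gradients, say $p_2$, does not change sign, so $\rho_2=1$. Put $\mathsf M=\max(\mathsf B_1^{3/5},\mathsf B_2)\le1$. By \eqref{interp},
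\[
\mathsf A_1\le C\mathsf B_1^{2/3}+\mathsf B_2\le C\mathsf M,\qquad
\mathsf A_2\le C\mathsf B_1^{1/3}+\mathsf B_2\le C\mathsf M^{5/9}.
\]
Then \eqref{loop} gives $\mathsf B_1^{3/5}\le Cs_1^{3/5}\mathsf M^{27/25}$ and $\mathsf B_2\le Cs_1\mathsf M$.

In both cases $\mathsf M=0$ for small $s_1$. As $\rho_j>0$ a.e., it follows that $\chi_1=\chi_2=0$ a.e. This proves (ii).\qed

\subsubsection{Proof of Theorem \ref{t:many}}

We look for continuation payoffs of the form $Y=V(t,X_t)+D$, where $V=(V_1,V_2)$ and $D$ is steered to zero before $T$. Step 1 sets this up and locates two switching curves. Steps 2 and 3 give two ways of moving $D$, and Step 4 alternates them infinitely often. Steps 5 and 6 connect this construction to the starting point.

\step{1}{Moves and elementary rectangles.}
Let $\tau$ be a stopping time and $D_\tau$ a bounded $\cF_\tau$-measurable vector. A \emph{move} consists of a stopping time $\tau'\in[\tau,T]$ and a progressively measurable process $\zeta$ with values in $[-1,1]^2$. On $[\tau,\tau']$ it defines
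\begin{equation}\label{move}
u^i=\bar u_i(p_i+\zeta^i),\quad \beta=\sum_j(u^j-\hat u^j),\quad
dD^i=\zeta^i\,dX-\big(\zeta^i(b+\beta)+p_i\beta\big)dt .
\end{equation}
Then $Y=V+D$ satisfies $dY^i=(p_i+\zeta^i)\,dB^u$, and this integrand is square integrable under $\bP^u$. Proposition \ref{p:char} therefore shows:
\begin{equation}\label{principle}
\text{a move on $[0,T]$ with $D_T=0$ defines a bang-bang NEP with payoff $Y_0$.}
\end{equation}
The choice $\zeta=0$ leaves $D$ constant; we call this \emph{waiting}. The right side of the equation for $D$ does not involve $D$, so a constant vector can be carried along any move.

For Borel sets $A,A'$ of states $(t,x,d)$, write $A\leadsto A'$ if, for every $(\tau,D_\tau)$, some move ends in $A'$ a.s.\ on the event $\{(\tau,X_\tau,D_\tau)\in A\}$. This relation is transitive, and it is stable under countable unions in $A$.

A rectangle $R=[t_0,t_1]\times I$ is \emph{elementary of type} $S\subset\{1,2\}$ if:
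\begin{itemize}
\item $|p_i|\asymp1$ on $R$ for $i\notin S$;
\item there is a continuous $\gamma:[t_0,t_1]\to\operatorname{int}I$ such that, for each $i\in S$, the quotient $p_i/(x-\gamma(t))$ has constant sign and absolute value $\asymp1$.
\end{itemize}
For a compact interval $I'$, call $t\in(0,T)$ \emph{regular} if every point of $\{t\}\times I'$ is interior to an elementary rectangle. Regular times are dense. Indeed, by Lemma \ref{l:zeros}(b), a compact subset of $\{t<T\}$ contains finitely many multiple zeros. Near any other time, the zeros of $p_1$ and $p_2$ close to $I'$ lie on finitely many continuous curves. The set of times at which two such curves meet is closed, so its boundary is nowhere dense. Times outside these boundaries are regular.

Let $\Sigma_t\ne\emptyset$ be the set of pairs $(\sgn p_1,\sgn p_2)\in\{\pm1\}^2$ which occur at time $t$. A pair which occurs at time $t$ also occurs at nearby times. We claim that, under the hypothesis of (i), some $\Sigma_t$ has at least three elements.

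By \eqref{dual}, if $p_i(t,\cdot)$ does not change sign, then $p_i$ has the same sign at all earlier times. Each $p_i$ takes both signs somewhere. So the times at which both change sign form a nonempty, relatively open, final interval $A$ of $[0,T)$. If the claim fails, $\Sigma_t$ is a diagonal for $t\in A$, and by connectedness it is always the same diagonal. If $t_*=\inf A\notin A$, then $\Sigma_{t_*}$ is a single point of that diagonal, and $\Sigma_t=\Sigma_{t_*}$ for $t<t_*$. Only two corners are then used, which is a contradiction.

Hence there are a compact interval and a regular time $t_0$ at which each of $p_1$, $p_2$ and $p_1p_2$ changes sign on that interval. The finitely many zeros of $p_1p_2(t_0,\cdot)$ there cannot all have the same type. Choose two consecutive zeros of different types. Extend their elementary rectangles towards each other and shorten them in time. After exchanging the players if necessary, we obtain elementary rectangles $R_l=[t_0,t_1]\times I_l$, $l=1,2$, with $t_1<T$. The interior of $I_1\cap I_2$ contains a nondegenerate compact interval $I_0$ such that $p_1p_2\ne0$ on $[t_0,t_1]\times I_0$. The type of $R_1$ is $\{1\}$, and there are two cases.
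\begin{itemize}
\item \emph{Case I}: $R_2$ has type $\{2\}$. We put $\varsigma=0$.
\item \emph{Case II}: $R_2$ has type $\{1,2\}$. We choose $\varsigma\in\{\pm1\}$ with $\varsigma p_1p_2\le0$ on $R_2$.
\end{itemize}
The hypothesis of (ii) persists at nearby times, and under it the same selection gives Case I.

In the next two lemmas, $R=[t_0,t_1]\times I$ is any elementary rectangle, of type $S$. The starting point lies in $R$ at distance at least $\ell\in(0,1]$ from $\partial^*R$. The letter $K$ denotes a number $e^{C/\ell^2}$ with $C$ large enough. This $C$ depends only on bounds for the drift, the size of $R$, the constants in the definition above, the functions $\phi_i$ below, and the distances from $\gamma$ and $\operatorname{supp}\phi_i$ to the lateral sides.

\step{2}{Transport of $D$.}

\begin{lemma}\label{l:transport}
Let $\phi_1,\phi_2\in C_c^\infty(\operatorname{int}I)$ be nonnegative and not identically zero. Let $D_\tau=d$ with $|d|\le1/K$. Put $\delta=\max_{j\in S}|d_j|$, with $\delta=0$ if $S=\emptyset$, and
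\[
\omega_i=\delta^{1.9}\ \text{ if }i\in S,\qquad \omega_i=\delta^{0.9}\ \text{ if }i\notin S .
\]
There is a move which stops on $\partial^*R$ with $D^i=\alpha_i\phi_i(X)$, where $|\alpha_i|\le K(|d_i|+\omega_i)$. If $|d_i|>K\omega_i$, then $\alpha_i$ has the sign of $d_i$.
\end{lemma}

\begin{proof}
Fix the starting state $(t,x,d)$. For a feedback $v$ on $R$, put $\beta=\sum_j(v^j-\hat u^j)$ and solve
\[
L_{b+\beta}\Phi_i=0,\quad L_{b+\beta}G_i=-p_i\beta\quad\text{in }R,\qquad \Phi_i=\phi_i,\quad G_i=0\quad\text{on }\partial^*R .
\]
Put $\alpha_i=(d_i-G_i(t,x))/\Phi_i(t,x)$ and $F_i=\alpha_i\Phi_i+G_i$, so that $F(t,x)=d$. By (L2) and (L3), there is $K_0=e^{C/\ell^2}$ such that
\[
|\alpha_i|+\|F_i\|\le K_0(|d_i|+\|G_i\|).
\]
By (L1) and uniqueness for the linear problems, $F$ is continuous in $(t,x,d,v)$ for the norm $\|\cdot\|$, when $v$ carries the weak$^*$ topology.

Let $\eta=2K_0\delta$. Let $\mathcal K$ be the compact convex set of feedbacks with $v^i=\hat u^i$ on $\{|p_i|>\eta\}$ for $i=1,2$. As $\eta$ is small, for $v\in\mathcal K$ the function $\beta$ vanishes outside $\{|x-\gamma(t)|\le C\eta\}$. By (L3),
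\[
\|G_i\|\le C\eta^{1.9}\ \text{ if }i\in S,\qquad \|G_i\|\le C\eta^{0.9}\ \text{ if }i\notin S .
\]
This gives the assertions on $\alpha_i$. Since $|d|\le1/K$, it also gives $\|F_i\|\le\eta\le1$ for $i\in S$, and $\|F_i\|<1\wedge\inf_R|p_i|$ for $i\notin S$. So the correspondence
\[
v\mapsto\{v':\ v'^i\in\cU_i(p_i+\partial_xF_i)\text{ a.e.},\ i=1,2\}
\]
maps $\mathcal K$ into itself. It has closed graph and nonempty convex values, hence a fixed point $v$.

For this $v$ we have $L_{b+\beta}(V_i+F_i)=0$, and $p_i+\partial_xF_i\ne0$ near the lateral sides. By Lemma \ref{l:zeros}(b), the zero set of $p_i+\partial_xF_i$ is null. Thus $v^i=\bar u_i(p_i+\partial_xF_i)$ a.e.

The set of $(t,x,d,v)$ such that $v\in\mathcal K$ is a fixed point is compact. So $v$ and $F$ can be selected as Borel functions of the starting state. Use $\zeta=\partial_xF(t,X_t)$ until $\partial^*R$ is reached. It\^o's formula, applied conditionally on $\cF_\tau$, shows that \eqref{move} gives $D_t=F(t,X_t)$.
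\end{proof}

\step{3}{Settlement of one coordinate.}

\begin{lemma}\label{l:settle}
Let $j\in S$ and let $i$ be the other index. Put $\nu=0$ if $i\notin S$ and $\nu=1$ if $i\in S$. Let $0<\bar a\le1/K$, and let $a$ be $\cF_\tau$-measurable with $|a|\le\bar a$. If $\nu=1$, assume that $a\,p_1p_2\le0$ on $R$. Then there is a move within $R$ such that
\[
D^i_{\tau'}-D^i_\tau=-a,\qquad |D^j_{\tau'}-D^j_\tau|\le K\bar a^{\,3/(2+2\nu)} .
\]
\end{lemma}

\begin{proof}
We may assume that $a$ has a fixed sign $\iota\in\{\pm1\}$. On at least one side of $\gamma$ we have $\iota p_1p_2<0$. For a small $\eta$, chosen below, let $\Lambda$ be the strip $\{\eta\le|x-\gamma(t)|\le2\eta\}$ on that side. On $\Lambda$ we have $|p_j|\asymp\eta$ and $|p_i|\asymp\eta^\nu$. Reversing the control of $\pi_j$ changes the drift by $\beta^*=-(u_j^+-u_j^-)\sgn p_j$. So, for some $c_0>0$,
\begin{equation}\label{gain}
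\iota p_i\beta^*\ge3c_0\eta^\nu\quad\text{on }\Lambda .
\end{equation}

Let $M$ bound $|b+\beta|+|\beta|$ over all controls. Let $h$ solve the Lipschitz semilinear problem
\[
L_0h-M|\partial_xh|=-c_0\eta^\nu1_\Lambda\ \text{ in }R,\qquad h=0\ \text{ on }\partial^*R .
\]
We may view it as a linear equation with the bounded drift $-M\sgn\partial_xh$. By (L2) and (L3),
\[
0\le h\le C\eta^{\nu+1},\qquad|\partial_xh|\le C\eta^{\nu+0.9},\qquad h(\tau,X_\tau)\ge\eta^{\nu+1}/K_0,
\]
with $K_0=e^{C/\ell^2}$. Choose $\eta$ by $\eta^{\nu+1}=K_0\bar a$. Then $h(\tau,X_\tau)\ge|a|$, and $\eta$ is as small as we wish because $\bar a\le1/K$.

Put $r=C_1\eta^{3/2}$, with $C_1\ge1$ fixed below, and define
\begin{gather*}
\theta=-2p_j1_\Lambda,\qquad m=\big(\theta(b+\beta^*)+p_j\beta^*\big)1_\Lambda,\qquad W_t=\int_\tau^t(\theta\,dX-m\,ds),\\
\psi=1-W^2/r^2,\qquad \xi=\psi\,\partial_xh-2h\theta W/r^2 .
\end{gather*}
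These are explicit functionals of $X$. Consider the move $\zeta^j=\theta$, $\zeta^i=\iota\xi$, up to the first time $\tau''$ at which $(t,X_t)\in\partial^*R$ or $|W_t|=r$. It\^o's formula gives
\[
d(h\psi)=\xi\,dX+(\psi L_0h+E)\,dt,\qquad E=r^{-2}\big(2hWm-h\theta^2-2W\theta\,\partial_xh\big).
\]
The term $E$ vanishes off $\Lambda$. Since $|\theta|+|m|\le C\eta$,
\[
|E|\le C\big(\eta^{\nu+2}/r+\eta^{\nu+3}/r^2+\eta^{\nu+1.9}/r\big)\le C\eta^\nu/C_1,\qquad |\xi|\le C\eta^{\nu+1/2}.
\]
Fix $C_1$ so that $|E|\le c_0\eta^\nu$.

Let $N=|a|+\iota(D^i-D^i_\tau)$. By \eqref{move}, $N-h\psi$ is absolutely continuous, with derivative
\begin{equation}\label{deriv}
-\xi(b+\beta)-\iota p_i\beta-M\psi|\partial_xh|+c_0\eta^\nu\psi1_\Lambda-E .
\end{equation}
On $\Lambda$, for small $\eta$, we have $|\xi|<|p_i|$ and $M|\xi|\le c_0\eta^\nu$. So only $\pi_j$ reverses her control, $\beta=\beta^*$, and \eqref{deriv} is nonpositive by \eqref{gain}. Off $\Lambda$, we have $\zeta^j=0$ and $\xi=\psi\,\partial_xh$, and $\beta\ne0$ requires $|p_i|\le|\xi|$. The first two terms of \eqref{deriv} then add up to at most $M|\xi|$, so \eqref{deriv} is again nonpositive.

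Hence $N\le h\psi$ on $[\tau,\tau'']$. As $h\psi=0$ at $\tau''$, the process $N$ has a first zero $\tau'\le\tau''$. We stop there, and $D^i_{\tau'}-D^i_\tau=-a$.

Finally,
\[
D^j_{\tau'}-D^j_\tau=W_{\tau'}-\int_\tau^{\tau'}1_{\Lambda^c}\,p_j\beta\,dt .
\]
If $\nu=0$ the integrand vanishes. If $\nu=1$ it is nonzero only where $|p_j|\le C|p_i|\le C|\xi|\le C\eta^{1.9}$. In both cases $|D^j_{\tau'}-D^j_\tau|\le C\eta^{3/2}$, as required.
\end{proof}

\step{4}{Infinitely many settlements.}
Return to the rectangles $R_1,R_2$ of Step 1, and put
\[
\cB(\eps)=\{d:\ |d_1-2\varsigma\eps|\le\eps,\ |d_2|\le\eps^{0.7}\}.
\]
We claim that, for all sufficiently small $\eps>0$,
\begin{equation}\label{cascade}
\{t_0\}\times I_0\times\cB(\eps)\leadsto\{d=0\}.
\end{equation}

Obtain $R_l^n$ from $R_l$ by removing a margin of width $c/n$ along $\partial^*R_l$. Take $c$ so small that $I_0$ and the curve of $R_l$ stay away from the lateral sides of $R_l^1$. Fix $\phi_1,\phi_2$ as in Lemma \ref{l:transport}, with disjoint supports in $I_0$. Put
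\[
\eps_1=\eps,\qquad\eps_{k+1}=\eps_k^{1.04},\qquad A_k=(R_1^{2k-1}\cup R_2^{2k-1})\times\cB(\eps_k).
\]
We show that $A_k\leadsto A_{k+1}$. The distance from $R_l^n$ to $\partial^*R_l^{n+1}$ is $c/(n(n+1))$. So the two lemmas will be used with $K\le e^{Ck^4}$, where $C$ is independent of $k$ and $\eps$. For small $\eps$, any such bound is at most $\eps_k^{-1/100}$, for all $k$ at once.

Start from $A_k$, at a point of $R_l^{2k-1}$. Carry the constant vector $(2\varsigma\eps_{k+1},0)$ along, and apply Lemma \ref{l:transport} in $R_l^{2k}$ to the remainder $d=D-(2\varsigma\eps_{k+1},0)$. We have $|d_1|\le3\eps_k$ and $|d_2|\le\eps_k^{0.7}$. In Case II we also have $\varsigma d_1\ge\eps_k/2$. Up to constants, the pair $(\omega_1,\omega_2)$ is bounded by
\[
(\eps_k^{1.9},\eps_k^{0.9}),\qquad(\eps_k^{0.63},\eps_k^{1.33}),\qquad(\eps_k^{1.33},\eps_k^{1.33})
\]
for the types $\{1\}$, $\{2\}$ and $\{1,2\}$ respectively. Hence $|\alpha_2|\le K\eps_k^{0.7}$, and
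\[
|\alpha_1|\le K\eps_k^{0.63}\ \text{ in Case I},\qquad 0<\varsigma\alpha_1\le K\eps_k\ \text{ in Case II}.
\]

After this move the remainder is $(\alpha_1\phi_1(X),\alpha_2\phi_2(X))$. If it is zero, we are in $A_{k+1}$. Otherwise $X\in I_0$ and exactly one coordinate is nonzero. We remove that coordinate by Lemma \ref{l:settle}.
\begin{itemize}
\item The second coordinate is removed in $R_1^{2k+1}$. This changes $D^1$ by at most $K\eps_k^{1.05}\le\eps_{k+1}$.
\item The first coordinate is removed in $R_2^{2k+1}$; in Case II it has the required sign. This changes $D^2$ by at most $K\eps_k^{0.945}$ in Case I and $K\eps_k^{0.75}$ in Case II. Both bounds are at most $\eps_k^{0.728}=\eps_{k+1}^{0.7}$.
\end{itemize}
Thus $A_k\leadsto A_{k+1}$.

Concatenate these moves. Their starting times $\tau_k$ increase to a stopping time $\tau_\infty\le t_1$. The process $\zeta$ is bounded and $(t,X_t)$ stays in $R_1\cup R_2$, so $D$ is continuous up to $\tau_\infty$. Since $D_{\tau_k}\in\cB(\eps_k)$, we get $D_{\tau_\infty}=0$. This proves \eqref{cascade}.

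\step{5}{Reaching a given interval from the starting point.}
The next lemma concerns any Markov NEP of any game satisfying (A1) and (A2). It will be applied with the horizon $t_0$.

\begin{lemma}\label{l:reach}
Suppose that $p_1,p_2$ extend continuously to $t=T$ and do not vanish on $\{T\}\times I'$, for a nonempty open interval $I'$. For every $\eps>0$ there is $\delta>0$ such that
\[
\{(0,x_0)\}\times\{|d|\le\delta\}\leadsto\mathcal T:=\{(T,x,d):\ |d|\le\eps1_{I'}(x)\}.
\]
\end{lemma}

\begin{proof}
We use the relative topology of $[0,T)\times\R$. Call a point \emph{good} if it has a neighbourhood $O$ such that $O\times\{|d|\le\delta\}\leadsto\mathcal T$ for some $\delta>0$. The good points form an open set, and two rules hold.

(R1) If all points of $\partial^*R$ are good, then the interior of $R$ is good. Indeed, by compactness one $\delta$ serves all of $\partial^*R$, and we wait until $\partial^*R$ is reached.

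(R2) If $R$ is elementary and an inner point of its final side is good, then the interior of $R$ is good. Indeed, apply Lemma \ref{l:transport} with $\phi_1,\phi_2$ supported near that point. The move ends either near that point with $D$ small, or with $D=0$. In the latter case we wait until $T$.

The argument for (R2) also applies to a small rectangle of type $\emptyset$ with final side in $\{T\}\times I'$. So the open set $\Theta$ of times at which there is a good point is not empty.

Let $t'\in\Theta$ be regular for a nondegenerate compact interval $I''$, and let $\{t'\}\times I''$ contain a good point. Then all of $\{t'\}\times I''$ is good. Indeed, let $z$ be a limit of good points of this segment. An elementary rectangle around $z$ has a good interior point at time $t'$, hence one at a slightly later time. Cutting the rectangle at that time and using (R2) shows that $z$ is good. So the good part of the segment is both open and closed.

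Now let $t=\inf\Theta$. Good points form an open set and regular times are dense. Hence, for every compact interval, there are times $t'>t$ arbitrarily close to $t$ at which that whole interval is good. By (R2) with type $\emptyset$, every point $(t,x)$ with $p_1p_2(t,x)\ne0$ is good. So $t\in\Theta$, and $t=0$ because $\Theta$ is open.

Choose $x_-<x_0<x_+$ with $p_1p_2(0,x_\pm)\ne0$. The segments $[0,t']\times\{x_\pm\}$ are good for small $t'$. We can choose such a $t'>0$ for which $\{t'\}\times[x_-,x_+]$ is good as well. By (R1), $(0,x_0)$ is good.
\end{proof}

\step{6}{Conclusion.}
Fix $\eps$ so small that \eqref{cascade} holds for it and for all smaller values. Take $\phi\in C_c^\infty(\operatorname{int}I_0)$ with $0\le\phi\le1$ and $\phi=1$ on a nonempty open interval $I'$. Consider the game with horizon $t_0$ and terminal payoffs
\[
\tilde g=V(t_0,\cdot)+(2\varsigma\eps\phi,0).
\]
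On $I'$ we have $\tilde g_i'=p_i(t_0,\cdot)\ne0$, so this game satisfies (A1) and (A2). Let $\tilde V$ be the value of one of its Markov NEPs; in Case I we take $\tilde V=V$. By (L1), applied to $\tilde V-V-(2\varsigma\eps\phi,0)$, the gradient of $\tilde V$ is continuous up to $t_0$.

Apply Lemma \ref{l:reach} to $\tilde V$. For every small $d$ we obtain a move on $[0,t_0]$ with $Y_0=\tilde V(0,x_0)+d$ and $|Y_{t_0}-\tilde g(X_{t_0})|\le\eps1_{I'}(X_{t_0})$. Put $D_{t_0}=Y_{t_0}-V(t_0,X_{t_0})$. If $X_{t_0}\in I'$, then $D_{t_0}\in\cB(\eps)$. Otherwise $D_{t_0}=(2\varsigma\eps\phi(X_{t_0}),0)$. So either $D_{t_0}=0$, or $X_{t_0}\in I_0$ and $D_{t_0}\in\cB(2^{-n}\eps)$ for some $n\ge0$.

Use \eqref{cascade} to bring $D$ to zero, and then wait until $T$. On all of $[0,T]$ we have $dY^i=Z^i\,dB^u$ with $u^i=\bar u_i(Z^i)$, and $Y^i_T=g_i(X_T)$. As in \eqref{principle}, $u$ is a bang-bang NEP with payoff $\tilde V(0,x_0)+d$. Hence $\tilde V(0,x_0)$ is an interior point of $\cE$, which proves (i). In Case I this point is $J(\hat u)$, which proves (ii).\qed

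\subsubsection{Proof of Theorem \ref{t:main}}

The alternative follows from Theorems \ref{t:unique} and \ref{t:many}(i). If $g_i$ is monotone, then $p_i$ has one sign by \eqref{dual}, so at most two corners are used. This gives (a).

In case (b), each of $\sgn dg_1$, $\sgn dg_2$ and their product takes both values. So the pair $(\sgn dg_1,\sgn dg_2)$ takes at least three values. By Lemma \ref{l:profile}(b), $\hat u$ uses the corresponding corners near time $T$.

In case (c), the same lemma shows that, for $t$ near $T$, both $p_i(t,\cdot)$ change sign and they have no common zero. Theorem \ref{t:many}(ii) applies.\qed

\section{Generalizations}\label{s:gen}

\noindent\textbf{(i) More players.} Theorem \ref{t:exist} was proved for $N$ players. Theorem \ref{t:unique}(i) also holds for $N$ players, since Step 1 of its proof does not use $N=2$.

\medskip\noindent\textbf{(ii) Nonlinear action of the controls.} Let the drift be $f+h_1(u^1)+h_2(u^2)$, with $h_i$ continuous and nonconstant on $U_i$. Then $h_i(U_i)$ is a compact interval on which $h_i$ has a Borel right inverse. All the theorems therefore hold for the effective controls $h_i(u^i)$.

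\medskip\noindent\textbf{(iii) A diffusion coefficient.} The proofs apply to the drift $f+q(t,x)(u^1+u^2)$, where $q$ is Borel and lies between two positive constants. One only multiplies $\beta$, $\beta^*$ and the integrand of \eqref{diff} by $q$. Now let the noise in \eqref{state} be $\sigma(X_t)\,dB^u_t$, where $\sigma$ is Lipschitz, independent of time, and lies between two positive constants. The change of variable $x\mapsto\int_0^xdy/\sigma(y)$ gives a unit diffusion with drift $(f+u^1+u^2)/\sigma-\sigma'/2$. It is bi-Lipschitz, so it preserves (A1)--(A3). All the theorems hold in this setting too.

\medskip
We do not prove the criterion of Theorem \ref{t:main} for unbounded $f$, for payoffs outside $\cG$, for more than two players, or in higher dimension.

\begin{thebibliography}{99}
\small
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti, \emph{Toward a theory of discounted repeated games with imperfect monitoring}, Econometrica 58 (1990), 1041--1063.
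\bibitem{Ang} S. Angenent, \emph{The zero set of a solution of a parabolic equation}, J. Reine Angew. Math. 390 (1988), 79--96.
\bibitem{Aro} D. G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607--694.
\bibitem{BG} V. S. Borkar and M. K. Ghosh, \emph{Stochastic differential games: occupation measure based approach}, J. Optim. Theory Appl. 73 (1992), 359--385.
\bibitem{CP} P. Cardaliaguet and S. Plaskacz, \emph{Existence and uniqueness of a Nash equilibrium feedback for a simple nonzero-sum differential game}, Internat. J. Game Theory 32 (2003), 33--71.
\bibitem{Chen} X.-Y. Chen, \emph{A strong unique continuation theorem for parabolic equations}, Math. Ann. 311 (1998), 603--630.
\bibitem{EF} L. Escauriaza and F. J. Fern\'andez, \emph{Unique continuation for parabolic operators}, Ark. Mat. 41 (2003), 35--60.
\bibitem{FRZ} Z. Feinstein, B. Rudloff and J. Zhang, \emph{Dynamic set values for nonzero-sum games with multiple equilibriums}, Math. Oper. Res. 47 (2022), 616--642.
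\bibitem{HLP} S. Hamad\`ene, J.-P. Lepeltier and S. Peng, \emph{BSDEs with continuous coefficients and stochastic differential games}, Pitman Res. Notes Math. Ser. 364 (1997), 115--128.
\bibitem{HMa} S. Hamad\`ene and P. Mannucci, \emph{Regularity of Nash payoffs of Markovian nonzero-sum stochastic differential games}, arXiv:1711.02357.
\bibitem{HM} S. Hamad\`ene and R. Mu, \emph{On the bang-bang type Nash equilibrium point for Markovian nonzero-sum stochastic differential game}, arXiv:1412.1214; see also C. R. Math. 352 (2014), 699--706.
\bibitem{HM2} S. Hamad\`ene and R. Mu, \emph{Discontinuous Nash equilibrium points for nonzero-sum stochastic differential games}, Stochastic Process. Appl. 130 (2020), 6901--6926.
\bibitem{Han} Q. Han, \emph{On the Schauder estimates of solutions to parabolic equations}, Ann. Scuola Norm. Sup. Pisa 27 (1998), 1--26.
\bibitem{KK} Y. Kamada and M. Kandori, \emph{Revision games}, Econometrica 88 (2020), 1599--1630.
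\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LM} J.-L. Lions and B. Malgrange, \emph{Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques}, Math. Scand. 8 (1960), 277--286.
\bibitem{Man} P. Mannucci, \emph{Nonzero-sum stochastic differential games with discontinuous feedback}, SIAM J. Control Optim. 43 (2004), 1222--1233.
\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang, \emph{Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift}, J. Differential Equations 272 (2021), 330--369.
\bibitem{QZ} B. Qiao and J. Zhang, \emph{Set values of dynamic nonzero sum games and set valued Hamiltonians}, arXiv:2408.09047.
\bibitem{San} Y. Sannikov, \emph{Games with imperfectly observable actions in continuous time}, Econometrica 75 (2007), 1285--1329.
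\bibitem{WYY} L. Wang, D. Yang and Z. Yu, \emph{A game problem for heat equation}, arXiv:1802.08412.
\bibitem{Wang} S. Wang, \emph{Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game}, arXiv:2609.29762.
\end{thebibliography}

\end{document}
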